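# Sentences Determine Phrase Structure in Generic Gibbs Grammars in Chomsky Normal Form

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A statistical grammar assigns probabilities to parse trees, but most linguistic data are bare sentences. Learning syntax from such data is possible only if the distribution of sentences determines how they are bracketed. This is not obvious. The probability of a sentence is a sum over all its bracketings and all their labelings, and a left-branching and a right-branching grammar can produce exactly the same sums.

The usual probability models for feature based grammars are Gibbs distributions (Abney [1]). The basic example combines context-free rules with n-gram features (Mark [11]). Chi [4] proposed a maximum-likelihood type estimate for Gibbs distributions that uses only sentences, and proved under a finite entropy condition that it recovers the distribution of sentences. His results on recovering parses all require parsed data. Whether the estimate from sentences learns to parse was left unanswered.

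The question is difficult even for probabilistic context-free grammars (PCFGs). Generic identifiability is known for hidden Markov models, where the tree is fixed (Allman et al. [2]). When bracketings are observed, spectral methods recover a PCFG up to a linear change of basis, under rank conditions (Cohen et al. [8]). For hidden bracketings, Hsu et al. [10] found with a numerical rank test that labeled PCFGs are not identifiable, and gave algorithms for restricted models. Bailly et al. [3] recast the problem as low-rank matrix completion. Clark and Fijalkow [7] proved consistency for a class in which every category has a word of its own, and Parley et al. [12] study grammars of uniform depth. We know of no earlier identifiability theorem for bracketings that allows unrestricted binary rules and more categories than words.

We prove such a theorem. Take the grammar with k categories, d ≥ 2 words and all rules in Chomsky normal form. Let the features be the root category, the rule counts, and finitely many integer-valued "surface features" of the sentence, such as n-gram counts. For every k and almost every parameter with finite partition function, the following hold.

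1. Any parameter with the same distribution of sentences has the same distribution of bracketed sentences. Its rule weights differ only by a rescaling and a change of basis.
2. Chi's estimate from sentences alone is strongly consistent for the probability of every bracketing.
3. If there are no surface features, sentences of length at most $k^3+3k+2$ suffice in the first statement. It is even enough to know the probability of each word at each position for each such length.

The idea is to use the partition function as a source of information. With a variable marking sentence length, it is an algebraic function (Chomsky and Schützenberger [6]), so it defines a curve. We show that the categories, together with the constants, span exactly the regular functions on this curve that grow no faster than a square root. This recovers the rules apart from the order of the two children. The order is then found from linear equations.

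These are results on identifiability and consistency. They give no efficient algorithm and no uniform sample size bound, and particular hand-written grammars may lie in the exceptional set.

In §2 we define the models and the curve. In §3 we prove identifiability under four explicit conditions. In §4 we show that the conditions hold generically, and we bound the sentence length. In §5 we turn to estimation.

## 2 Gibbs Distributions and Their Generating Functions

Let the words be $1,\dots,d$ and the categories $A_1,\dots,A_k$. The rules are $A_i\to A_jA_l$ and $A_i\to\sigma$, and any category may be the root. A parse tree is denoted by $\omega$ and its yield by $Y(\omega)$. Erasing the categories from $\omega$ leaves a *bracketed sentence* $\tau$, an ordered binary tree with words at its leaves.

We collect the weights in $\theta=(r,B,a_1,\dots,a_d)$. The row vector $r$ holds the root weights. The $i$th coordinate of $a_\sigma$ is the weight of $A_i\to\sigma$. The map $B:\mathbf C^k\times\mathbf C^k\to\mathbf C^k$ is bilinear, and the $i$th coordinate of $B(e_j,e_l)$ is the weight of $A_i\to A_jA_l$. Weights may be complex or zero, so every weighted grammar of this form with at most $k$ categories is a point of $\Theta=\mathbf C^{k+k^3+kd}$. Put

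$$v(\sigma)=a_\sigma,\qquad v((\tau_1\tau_2))=B(v(\tau_1),v(\tau_2)),\qquad W_\theta(\tau)=r\,v(\tau).$$

Then $W_\theta(\tau)$ is the total weight of all labelings of $\tau$. For a sentence $y$, let $v(y)$ and $W_\theta(y)$ be the corresponding sums over all bracketings of $y$.

Call a sentence *simple* if it has the form $1^m$, or $1^i\sigma1^j$ with $\sigma\ne1$. Call a function on sentences *stable* if, for some $h\ge1$,

- it is constant on the sentences $1^m$ with $m\ge h$, and
- its value at $1^i\sigma1^j$ depends only on $\sigma$, $\min(i,h)$ and $\min(j,h)$.

Nothing is required at other sentences. A function $g$ is a *surface feature* if $g(y)-\gamma|y|$ is stable for some $\gamma$. Examples are n-gram counts of any order, with or without boundary marks, and the indicator that one given word occurs somewhere before another. A nowhere zero function $T$ is a *surface factor* if $t^{-|y|}T(y)$ is stable for some $t\ne0$. Products and quotients of surface factors are surface factors. So is $t^g$, for an integer-valued surface feature $g$.

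Let $f(\omega)\in\mathbf Z^N$ list the root indicators, the rule counts, and integer-valued surface features $g_1,\dots,g_q$ of $Y(\omega)$. The Gibbs distribution is

$$P_\lambda(\omega)=\frac{e^{\lambda\cdot f(\omega)}}{Z(\lambda)},\qquad Z(\lambda)=\sum_\omega e^{\lambda\cdot f(\omega)}<\infty. \tag{1}$$

Write $e^\lambda=(\theta,t_1,\dots,t_q)$, taking exponentials coordinatewise. For a bracketing $\tau$ of $y$,

$$P_\lambda(y)=\frac{W_\theta(y)}{Z(\lambda)}\prod_i t_i^{g_i(y)},\qquad P_\lambda(\tau\mid y)=\frac{W_\theta(\tau)}{W_\theta(y)}. \tag{2}$$

The second formula makes sense even if $Z(\lambda)=\infty$.

Two operations leave it unchanged. A *rescaling* multiplies $r$ and each $a_\sigma$ by nonzero constants. A *change of basis* replaces $\theta$ by

$$\big(rM^{-1},\ MB(M^{-1}\cdot,M^{-1}\cdot),\ Ma_1,\dots,Ma_d\big)$$

for an invertible matrix $M$, and it preserves every $W_\theta(\tau)$.

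Three examples show the limits of what sentences can determine when $k\ge2$.

- A non-diagonal $M$ near the identity keeps positive weights positive, and in general it changes the probabilities of labeled parses. So labels cannot be recovered.
- If $d=1$, exchanging the arguments of $B$ reflects every tree and preserves every sentence weight. So two words are needed.
- The grammars with rules $S\to SA\mid\sigma$, $A\to\sigma$ and with rules $S\to AS\mid\sigma$, $A\to\sigma$, all of equal weight, agree on sentences but not on bracketings. So some parameters must be excluded.

To describe the parameters we keep, put

$$a=a_1,\quad Q(u)=B(u,u),\quad L_u=B(u,\cdot),\quad R_u=B(\cdot,u),\quad J=I-L_u-R_u .$$

Since $L_u+R_u$ is the derivative of $Q$ at $u$, the matrix $J$ depends on $B$ only through $Q$.

Splitting a tree at its root shows that $u(x)=\sum_{m\ge1}v(1^m)x^m$ satisfies

$$u=xa+Q(u). \tag{3}$$

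It is the only power series solution with $u(0)=0$, and it converges near $0$ by the implicit function theorem. In the same way, $U=\sum_{i,j\ge0} v(1^i\sigma1^j)x^iz^j$ satisfies $U=a_\sigma+B(u(x),U)+B(U,u(z))$. Hence

$$F(x):=\sum_{m\ge1}W_\theta(1^m)x^m=r\,u(x),$$

$$\Phi_\sigma(x,z):=\sum_{i,j\ge0}W_\theta(1^i\sigma1^j)x^iz^j=r\,(I-L_{u(x)}-R_{u(z)})^{-1}a_\sigma. \tag{4}$$

Evaluate $J$ at $u(x)$ and let $\rho=rJ^{-1}$. By (3), $du/dx=J^{-1}a_1$. Therefore

$$S_\sigma(x):=\Phi_\sigma(x,x)=\rho\,a_\sigma,\qquad E(x):=\frac{\partial\Phi_2}{\partial x}(x,z)\Big|_{z=x}=\rho\,B(J^{-1}a_1,J^{-1}a_2). \tag{5}$$

In particular $S_1=dF/dx$. All coefficients of these series are polynomials in $\theta$.

Let $\mathcal C\subset\mathbf C^{1+k}$ be the set of all solutions $(x,u)$ of (3). We call $\theta$ *nondegenerate* if the following conditions hold.

- **(N1)** $Q(u)\ne0$ for $u\ne0$. At each solution $\zeta$ of $Q(\zeta)=-a$, the matrices $L_\zeta$, $R_\zeta$ and $L_\zeta+R_\zeta$ are invertible.
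- **(N2)** At each point of $\mathcal C$ where $J$ is singular, the $k\times(k+1)$ matrix $(J,a)$ has rank $k$, and $I-L_u$ and $I-R_u$ are invertible.
- **(N3)** $F$ has degree $2^k$ over $\mathbf C(x)$.
- **(N4)** The only alternating bilinear map $A:\mathbf C^k\times\mathbf C^k\to\mathbf C^k$ for which the series $\rho\,A(J^{-1}a_1,J^{-1}a_2)$ vanishes is $A=0$.

We use two forms of Bézout's theorem (Fulton [9], Proposition 8.4 and Example 12.3.1). An intersection of $k$ quadrics in $\mathbf P^k$ has at most $2^k$ irreducible components. If it is transversal at every point, it consists of exactly $2^k$ points.

Let $K=\mathbf C(x,u(x))$ and $\mathcal O=\mathbf C[x,u]/(u-xa-Q(u))$.

**Lemma 1.** *Let $\theta\in\Theta$ be arbitrary.*

*(a) $[K:\mathbf C(x)]\le2^k$. If equality holds, then $Q$ vanishes only at $0$.*

*(b) Suppose $Q$ vanishes only at $0$. Then $|u|\le c(1+|x|)^{1/2}$ on $\mathcal C$, for some constant $c$. The space $\mathbf C[u]/(Q)$ has a basis $\mathcal M$ of $2^k$ monomials, including $1,u_1,\dots,u_k$. This set spans $\mathcal O$ over $\mathbf C[x]$ and spans $\mathbf C[u]/(Q+a)$ over $\mathbf C$.*

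*(c) If $[K:\mathbf C(x)]=2^k$, then $\mathcal M$ is a basis of $\mathcal O$ over $\mathbf C[x]$, and $\mathcal C$ is an irreducible curve with coordinate ring $\mathcal O$ and function field $K$.*

*Proof.* (a) Near the origin, $\mathcal C$ is the graph of $u(x)$. So exactly one irreducible component $\mathcal C_0$ passes through the origin, and it is a curve with function field $K$. The function $\det J$ equals $1$ at the origin, so it has finitely many zeros on $\mathcal C_0$.

For all but finitely many $x_0$, the curve $\mathcal C_0$ therefore has $[K:\mathbf C(x)]$ points over $x_0$, with $J$ invertible at each. These are isolated points of the intersection of the quadrics $tu=t^2x_0a+Q(u)$ in $\mathbf P^k$, so there are at most $2^k$ of them. If there are $2^k$, the intersection contains nothing else, and in particular no point with $t=0$.

(b) The bound follows from (3) and $|Q(u)|\ge c'|u|^2$ with $c'>0$. The forms $Q_1,\dots,Q_k$ are a regular sequence, so $\mathbf C[u]/(Q)$ has Hilbert series $(1+t)^k$. This gives $\mathcal M$. Every form of degree $n$ is a combination of elements of $\mathcal M$ plus $\sum p_iQ_i$, with $p_i$ of degree $n-2$. Replacing $Q$ by $u-xa$, or by $-a$, lowers the degree in $u$. Both spanning claims follow by induction.

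(c) The images of the $2^k$ monomials span $K=\mathbf C(x)[u(x)]$ over $\mathbf C(x)$, so they are linearly independent. Hence substituting $u(x)$ for $u$ embeds $\mathcal O$ in $K$. □

## 3 Identification of Parameters

We compare $\theta$ with a second point $\tilde\theta\in\Theta$, whose associated objects carry a tilde. No nondegeneracy is assumed of $\tilde\theta$. We treat two kinds of data in turn.

**Case One:**

Here only the weights of the sentences $1^m$ are given.

**Proposition 1.** *Suppose $\theta$ satisfies (N1)–(N3), $\tilde\theta\in\Theta$, and $\tilde F-F$ is a polynomial. Then there is an invertible matrix $M$ such that*

$$\tilde a=Ma,\qquad \tilde Q(Mu)=MQ(u)\ \text{ for all } u,\qquad \tilde rM=r .$$

**Remark.** The total weight of all orderings of an unordered tree with leaves $1$ depends only on $r$, $Q$ and $a$, because $B(u,v)+B(v,u)=Q(u+v)-Q(u)-Q(v)$. So for a one-word grammar satisfying (N1)–(N3), the distribution of sentence length determines the distribution of unordered tree shape, among grammars with at most $k$ categories.

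*Proof.* By (N3) and Lemma 1, $K=\mathbf C(x,F)$ has degree $2^k$, and $\mathcal C$ is irreducible with coordinate ring $\mathcal O$. By (N2), $\mathcal C$ is smooth.

We first examine $\mathcal C$ at infinity. By (N1) and Bézout's theorem, $Q(\zeta)=-a$ has exactly $2^k$ solutions. Substituting $x=s^2$ and $u=sw$ in (3) gives $a+Q(w)=w/s$. By the implicit function theorem, each $\zeta$ yields a branch of $\mathcal C$,

$$x=s^2,\qquad u=s\zeta+O(1),\qquad s\to\infty. \tag{6}$$

Let $g=\sum_{m\in\mathcal M}p_m(x)m(u)$ be a nonzero element of $\mathcal O$. Let $D$ be the maximum of $2\deg p_m+\deg m$ over its nonzero terms. Along (6),

$$s^{-D}g\to\sum_m c_m\,m(\zeta),$$

where $c_m$ is the leading coefficient of $p_m$ if $m$ attains the maximum, and is $0$ otherwise. By Lemma 1(b), the $2^k$ monomials span the functions on the $2^k$ points $\zeta$, so they are independent there. The limit is thus nonzero for some $\zeta$. We obtain two facts about $g\in\mathcal O$.

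- **(i)** If $g=O(|s|)$ along every branch (6), then $g$ is a linear combination of $1,u_1,\dots,u_k$.
- **(ii)** If $g\to0$ along every branch (6), then $g=0$.

Now consider $\tilde\theta$. We have $\tilde K\supset\mathbf C(x,\tilde F)=K$. By Lemma 1(a), $\tilde K=K$ and $\tilde Q$ vanishes only at $0$.

The series $\tilde u_i(x)$ are therefore rational functions on $\mathcal C$, and they satisfy $\tilde u=x\tilde a+\tilde Q(\tilde u)$. By Lemma 1(b) for $\tilde\theta$, we have $|\tilde u|\le \tilde c(1+|x|)^{1/2}$ wherever they are all defined. They thus have no poles on the smooth curve $\mathcal C$, so they belong to $\mathcal O$. By (i), and because $u(0)=\tilde u(0)=0$,

$$\tilde u=Mu$$

for a constant matrix $M$. By Lemma 1(c) for $\tilde\theta$, the $\tilde u_i$ are linearly independent. So $M$ is invertible.

Comparing the two versions of (3) gives

$$x(\tilde a-Ma)+\tilde Q(Mu)-MQ(u)=0\quad\text{in }\mathcal O .$$

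Each coordinate of this identity reads $bx+p(u)=0$, with $b$ a constant and $p$ a quadratic form. Write $p=\sum c_iQ_i+p_0$, where $p_0$ is a combination of the quadratic monomials in $\mathcal M$. Then

$$bx+\sum_i c_i(u-xa)_i+p_0(u)=0\quad\text{in }\mathcal O.$$

Since $\mathcal M$ is a basis over $\mathbf C[x]$, the $c_i$ and $p_0$ vanish, and then so does $b$. This proves the first two claims.

Finally, $(\tilde rM-r)u=\tilde F-F$ lies in $\mathbf C[x]$. The same basis property gives $\tilde rM=r$. □

**Case Two:**

Now $d\ge2$, and the weights of all simple sentences are given, up to an unknown surface factor. We first show that the series in (5) supply what Proposition 1 leaves undetermined.

**Lemma 2.** *Suppose $\theta$ is nondegenerate, and $\tilde F-F$, $\tilde E-E$ and all the $\tilde S_\sigma-S_\sigma$ are polynomials. Then $\tilde\theta$ is obtained from $\theta$ by a change of basis.*

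*Proof.* By Proposition 1, after a change of basis we may assume $\tilde r=r$, $\tilde a=a$ and $\tilde Q=Q$. The two grammars then share $u(x)$, $J$ and $\rho$. By (N1), $J^{-1}\to0$ along the branches (6).

The polynomial $\tilde S_\sigma-S_\sigma$ equals $\rho(\tilde a_\sigma-a_\sigma)$ in $K$. It tends to $0$ along (6), so it is zero. Now $\rho v=0$ for a constant vector $v$ forces $v=0$. For $k\ge2$, this follows by applying (N4) to $A=\alpha(\cdot,\cdot)v$, where $\alpha$ is a nonzero alternating form. For $k=1$, it follows because (N3) implies $r\ne0$. Hence $\tilde a_\sigma=a_\sigma$ for all $\sigma$.

The map $A=\tilde B-B$ is alternating, because $\tilde Q=Q$. By (5),

$$\tilde E-E=\rho\,A(J^{-1}a_1,J^{-1}a_2).$$

This polynomial also tends to $0$ along (6), so it is zero. By (N4), $A=0$. □

The next proposition is the main result.

**Proposition 2.** *Let $d\ge2$, let $\theta$ be nondegenerate, and let $\tilde\theta\in\Theta$ be arbitrary. Suppose there is a surface factor $T$ such that*

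$$W_{\tilde\theta}(y)=T(y)\,W_\theta(y)\quad\text{for every simple sentence }y.$$

*Then $\tilde\theta$ is obtained from $\theta$ by a rescaling and a change of basis. If $T\equiv1$, no rescaling is needed.*

**Remark.** In particular $\tilde\theta$ cannot have fewer than $k$ categories, since an unused category would give $\tilde Q$ a nonzero zero.

*Proof.* Choose $t$ and $h$ so that $t^{-|y|}T(y)$ is stable with threshold $h$. Let $c$ and $c_\sigma$ be its values at $1^h$ and $1^h\sigma1^h$. Divide $\tilde r$ by $c$, divide $\tilde a_1$ by $t$, and divide each other $\tilde a_\sigma$ by $tc_\sigma/c$. After this rescaling, $T$ is stable, $T(1^m)=1$ for $m\ge h$, and $T(1^i\sigma1^j)=1$ for $i,j\ge h$.

Thus $\tilde F-F$ is a polynomial. By Proposition 1, we may assume $\tilde r=r$, $\tilde a=a$ and $\tilde Q=Q$. By Lemma 2, it remains to show that $\Psi=\tilde\Phi_\sigma-\Phi_\sigma$ is a polynomial for each $\sigma\ne1$.

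Let $\varphi_i(z)$ be the coefficient of $x^i$ in $\Phi_\sigma$, and $\psi_j(x)$ the coefficient of $z^j$. Put $\alpha_i=T(1^i\sigma1^h)-1$ and $\beta_j=T(1^h\sigma1^j)-1$. Then

$$\Psi(x,z)=\sum_{i<h}\alpha_ix^i\varphi_i(z)+\sum_{j<h}\beta_jz^j\psi_j(x)+\text{a polynomial}. \tag{7}$$

Expanding (4) in powers of $x$ shows that $\varphi_i$ is a finite sum of terms

$$r\,H L_{v_1}H\cdots L_{v_m}H\,a_\sigma,\qquad H=(I-R_{u(z)})^{-1},$$

with $m\ge0$ and constant vectors $v_1,\dots,v_m$. So $\varphi_i$ is a rational function on $\mathcal C$, regular wherever $I-R_u$ is invertible. By (N1), it tends to $0$ along the branches (6). The same holds for $\psi_j$, with $L$ and $R$ exchanged.

By (4), $\Psi$ is a rational function of a pair of points $(p,p')\in\mathcal C\times\mathcal C$. Identity (7) holds near the origin of this irreducible surface, so it is an identity of rational functions.

Suppose some $\alpha_i\varphi_i$ has a pole at $p_0\in\mathcal C$. Then $I-R_u$ is singular at $p_0$, so $J(p_0)$ is invertible by (N2). Both of the matrices

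$$I-L_{u(p)}-R_{u(p_0)},\qquad I-\tilde L_{u(p)}-\tilde R_{u(p_0)}$$

equal $J(p_0)$ when $p=p_0$. Hence both are invertible for all but finitely many $p$.

For all but finitely many $p$, therefore, $\Psi$ is regular at $(p,p_0)$ and every $\psi_j$ with $j<h$ is regular at $p$. For such $p$, (7) shows that the function

$$p'\mapsto\sum_{i<h}x(p)^i\alpha_i\varphi_i(p')$$

is regular at $p_0$. Choose $h$ such points with distinct values of $x(p)$, and invert the Vandermonde matrix. Each $\alpha_i\varphi_i$ is then regular at $p_0$, a contradiction.

So every $\alpha_i\varphi_i$ belongs to $\mathcal O$, and it is zero by fact (ii) in the proof of Proposition 1. In the same way, every $\beta_j\psi_j$ is zero. By (7), $\Psi$ is a polynomial. □

## 4 Generic Parameters and Short Sentences

We now show that nondegeneracy is the typical case.

**Proposition 3.** *For all $k\ge1$ and $d\ge2$, the nondegenerate points contain a nonempty Zariski open subset of $\Theta$.*

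*Proof.* We first show that the conditions are open. Consider the solutions $(t:s:u)\in\mathbf P^{k+1}$ of $tu=s^2a+Q(u)$. Conditions (N1) and (N2) together say that no solution satisfies any of the following:

- $t=s=0$;
- $t=0$ and $\det L_u\,\det R_u\,\det(L_u+R_u)=0$;
- $(tI-L_u-R_u,\ a)$ has rank less than $k$;
- $\det(tI-L_u-R_u)=0$ and $\det(tI-L_u)\det(tI-R_u)=0$.

These are closed conditions, homogeneous in $(t,s,u)$. The projection $\Theta\times\mathbf P^{k+1}\to\Theta$ is closed, so (N1) and (N2) together define an open set.

Assume (N1). For all but finitely many $x$, the roots of the monic minimal polynomial of $F$ are values of $ru$ at points of $\mathcal C$ over $x$. By Lemma 1(a) and (b), its coefficients are therefore polynomials in $x$ of degree at most $2^{k-1}$. So (N3) is equivalent to the linear independence of the series $x^iF^j$ with $0\le i,j<2^k$.

With $b=J^{-1}a_1$ and $b'=J^{-1}a_2$, condition (N4) is the linear independence of the series

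$$\rho_i\,(b_jb'_l-b_lb'_j),\qquad 1\le i\le k,\quad 1\le j<l\le k. \tag{8}$$

Each independence condition says that some minor of a matrix of coefficients is nonzero, so each is open. Since $\Theta$ is irreducible, it suffices to give one example for (N1)–(N3) and one for (N4).

For the first example, take

$$B(u,v)_j=u_jv_j,\qquad a_1=(1,2,\dots,k)^{\mathsf T},\qquad a_2=(1,\dots,1)^{\mathsf T},\qquad r=(1,\dots,1).$$

Here $Q(u)_j=u_j^2$ and $\zeta_j^2=-j$, so (N1) holds. Put $\delta_j=1-2u_j$. Then $J=\operatorname{diag}(\delta_j)$, and $\mathcal C$ is given by $\delta_j^2=1-4jx$.

At most one $\delta_j$ vanishes at any point, and $a$ has no zero entry, so $(J,a)$ has rank $k$. If $I-L_u=I-R_u$ is singular, then some $u_j=1$. In that case $x=0$, all the $\delta_j$ are $\pm1$, and $J$ is invertible. This proves (N2).

The polynomials $1-4jx$ have distinct roots. So $K$ is Galois over $\mathbf C(x)$, and its group consists of all sign changes of the $\delta_j$. No nontrivial sign change fixes $F=\sum(1-\delta_j)/2$. This proves (N3).

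For the second example, keep $a_1$ and $a_2$, and take

$$r=(1,0,\dots,0),\qquad B(u,v)_j=u_jv_j+\varepsilon u_{j+1}v_{j+1},$$

omitting the last term when $j=k$. Put $w_j=1/(1-2u_j)$. Solving $\rho J=r$ gives

$$\rho_i=\varepsilon^{i-1}w_1\prod_{m=2}^i(w_m-1).$$

Divide the series (8) by $\varepsilon^{i-1}$. Their coefficients remain polynomials in $\varepsilon$. If the resulting series are independent at $\varepsilon=0$, then (N4) holds for small $\varepsilon\ne0$.

At $\varepsilon=0$ we have $b_jb'_l-b_lb'_j=(j-l)w_jw_l$. A linear relation would thus take the form

$$\sum_{i=1}^k p_i(w)\prod_{m=2}^i(w_m-1)=0,\qquad p_i(w)=\sum_{j<l}c_{ijl}w_jw_l ,$$

in the function field of the irreducible curve of the first example. Let $i$ be the least index for which $p_i$ is a nonzero polynomial, and divide the relation by $\prod_{m=2}^i(w_m-1)$.

Now evaluate at the points of the curve over $x=0$, where $w$ takes every value in $\{\pm1\}^k$. If $i=k$, then $p_i$ vanishes at all of them. If $i<k$, it vanishes at those with $w_{i+1}=1$, and hence at all of them because it is even. But the functions $w_jw_l$ with $j<l$ are linearly independent on $\{\pm1\}^k$. This contradiction proves (N4). □

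**Corollary 1.** *Consider the model (1), with $k\ge1$ and $d\ge2$. For Lebesgue almost every $\lambda_0$ with $Z(\lambda_0)<\infty$, every $P_\lambda$ with the same distribution of sentences as $P_{\lambda_0}$ has the same distribution of bracketed sentences.*

*Proof.* A proper algebraic subset of $\Theta$ meets the positive orthant in a null set. So the rule weights of almost every $\lambda_0$ are nondegenerate. By (2), equality of the sentence distributions gives the hypothesis of Proposition 2. Rescalings and changes of basis preserve $P_\lambda(\tau\mid y)$. □

The function $F$ has exponentially large degree, which might suggest that very long sentences are needed. Without surface features, polynomial length is enough. The proof combines a translation symmetry of $\Theta$ with the separant argument of differential algebra (Ritt [13]).

**Proposition 4.** *For $k\ge1$ and $d\ge2$, there is a nonempty Zariski open set $\Theta_0\subset\Theta$ with the following property. If $\theta\in\Theta_0$, $\tilde\theta\in\Theta$, and $W_{\tilde\theta}(y)=W_\theta(y)$ for all simple sentences of length at most $k^3+3k+2$, then $\tilde\theta$ is obtained from $\theta$ by a change of basis.*

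*Proof.* For any $\theta\in\Theta$ and small $x_0$, let $J_0$ be the value of $J$ at $u(x_0)$, and put

$$\theta^{x_0}=(r,\ J_0^{-1}B,\ J_0^{-1}a_1,\dots,J_0^{-1}a_d).$$

The series $\bar u(x)=u(x_0+x)-u(x_0)$ satisfies $J_0\bar u=xa+Q(\bar u)$. So it solves (3) for $\theta^{x_0}$, and the corresponding matrix $J$ is $J_0^{-1}J(u(x_0+x))$. Let $G_\theta$ denote any one of the series $S_1,\dots,S_d,E$. The factors $J_0$ cancel in (5), giving

$$G_{\theta^{x_0}}(x)=G_\theta(x_0+x). \tag{9}$$

The derivatives $c_n(\theta)=G_\theta^{(n)}(0)$ are polynomials in $r$, $B$ and at most two of the vectors $a_\sigma$. These are at most $k^3+3k$ variables. So for some $m\le k^3+3k$ there is a nonzero polynomial $\Pi$ with $\Pi(c_0,\dots,c_m)=0$ on $\Theta$.

Take $m$ minimal, and then take $\Pi$ of minimal degree in its last variable. Let $\Pi_*$ be its partial derivative in that variable. By minimality, $\Pi_*(c_0,\dots,c_m)$ is not identically zero on $\Theta$.

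By (9), for every $\theta\in\Theta$ the series $G_\theta$ solves the differential equation $\Pi(G,G',\dots,G^{(m)})=0$. Differentiating $j\ge1$ times at $0$ gives, on all of $\Theta$,

$$\Pi_*(c_0,\dots,c_m)\,c_{m+j}=\Pi_j(c_0,\dots,c_{m+j-1})$$

for some polynomial $\Pi_j$. Suppose $\Pi_*(c_0,\dots,c_m)$ is nonzero at $\theta$, and $c_0,\dots,c_m$ agree at $\theta$ and $\tilde\theta$. Then all the $c_n$ agree, by induction.

Let $\Theta_0$ be the open set of Proposition 3, with the zeros of these $d+1$ polynomials $\Pi_*(c_0,\dots,c_m)$ removed. Each $c_n$ is determined by the weights of simple sentences of length at most $n+2$. The hypothesis therefore gives $\tilde S_\sigma=S_\sigma$ for all $\sigma$, and $\tilde E=E$. Since $S_1=dF/dx$, also $\tilde F=F$. Lemma 2 finishes the proof. □

**Remark.** The conclusion is invariant under changes of basis and under scaling of $r$, so $\Theta_0$ may be taken invariant under both. These operations turn positive weights of finite total mass into a PCFG (Chi [5]). So $\Theta_0$ meets the affine space of normalized rule probabilities, and it contains almost every PCFG with these $k$ categories and $d$ words.

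**Corollary 2.** *Consider the model (1), with $d\ge2$ and no surface features. For almost every $\lambda_0$ with $Z(\lambda_0)<\infty$, the probabilities*

$$P_{\lambda_0}(\,|y|=m\ \text{and the $i$th word of $y$ is }\sigma\,),\qquad i\le m\le k^3+3k+2,\quad 1\le\sigma\le d,$$

*determine the distribution of bracketed sentences within the model.*

*Proof.* Absorb $1/Z$ into $r$, and replace $a_1$ by $a_1+\dots+a_d$. The replacement is an invertible linear map of $\Theta$ that commutes with changes of basis. By multilinearity, the new weight of $1^m$ is the probability of length $m$. For $\sigma\ne1$, the new weight of $1^{i-1}\sigma1^{m-i}$ is the displayed probability. Now apply Proposition 4, with $\Theta_0$ invariant under scaling of $r$. □

## 5 Maximum-Likelihood Type Estimation of Phrase Structure

Let $y_1,\dots,y_n$ be i.i.d. sentences from $P_{\lambda_0}$, and let $Y_n$ be the set of distinct sentences among them. Write $V_\lambda(y)=\sum_{Y(\omega)=y}e^{\lambda\cdot f(\omega)}$. Chi's estimate ([4], (6.11), here over a closed ball) is

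$$\hat\lambda_n\in\underset{|\lambda|\le n}{\arg\max}\ \sum_{i=1}^n\log\frac{V_\lambda(y_i)}{\sum_{y\in Y_n}V_\lambda(y)}. \tag{10}$$

Corollary 1 alone does not give its consistency for bracketings. The estimates may tend to infinity, and $Z(\hat\lambda_n)$ may be infinite. We handle both possibilities by expressing each bracketing probability as a rational function of finitely many sentence probabilities.

**Proposition 5.** *Consider the model (1), with $k\ge1$ and $d\ge2$. For almost every $\lambda_0$ with $Z(\lambda_0)<\infty$, with probability one,*

$$P_{\hat\lambda_n}(\tau\mid y)\to P_{\lambda_0}(\tau\mid y)$$

*for every sentence $y$ and every bracketing $\tau$ of $y$.*

*Proof.* Let $\xi=(\theta,t_1,\dots,t_q)$ range over the torus $\mathbf T=(\mathbf C\setminus\{0\})^N$, and put

$$V(\xi,y)=W_\theta(y)\prod_it_i^{g_i(y)}.$$

This is a Laurent polynomial in $\xi$, and $V(e^\lambda,y)=V_\lambda(y)$. By Hilbert's basis theorem, finitely many of the differences $V(\xi,y)-V(\tilde\xi,y)$ generate the ideal of all of them. Let $\mathbf V(\xi)$ be the vector of values $V(\xi,y)$ at the corresponding sentences. Then $\mathbf V(\xi)=\mathbf V(\tilde\xi)$ implies agreement at every sentence.

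Fix a bracketing $\tau$ of $y$. Take a nonempty Zariski open subset of $\mathbf T$ on which $\theta$ is nondegenerate and $W_\theta(y)\ne0$. On this set, Proposition 2 shows that $\eta=W_\theta(\tau)/W_\theta(y)$ is constant on the fibers of $\mathbf V$.

The projection from the closure of the image of $(\mathbf V,\eta)$ to the closure of the image of $\mathbf V$ is thus injective on a dense open set. In characteristic zero, it is therefore birational. So there are polynomials $D_\tau$ and $C_\tau$, with $D_\tau(\mathbf V)\not\equiv0$, such that

$$D_\tau(\mathbf V(\xi))\,W_\theta(\tau)=C_\tau(\mathbf V(\xi))\,W_\theta(y)\qquad\text{for all }\xi\in\mathbf T. \tag{11}$$

Replacing $r$ by $cr$ multiplies $\mathbf V$ and $W_\theta$ by $c$. Comparing powers of $c$, we may take $D_\tau$ and $C_\tau$ homogeneous of the same degree.

There are countably many $\tau$. So for almost every $\lambda_0$, all the numbers $D_\tau(\mathbf V(e^{\lambda_0}))$ are nonzero. We may also assume that $\lambda_0$ is interior to the convex set $\{Z<\infty\}$, whose boundary is null. Then $f$ has finite mean, so the parse distribution has finite entropy. Hence the entropy $H_0$ of the sentence distribution is finite.

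We next recall Chi's argument for consistency on sentences ([4], Proposition 18). Let $I_n$ be the empirical distribution, and let $P_n$ be $V_{\hat\lambda_n}$ normalized on $Y_n$. For $n\ge|\lambda_0|$, (10) gives

$$\sum_{y\in Y_n}I_n(y)\log\frac{I_n(y)}{P_n(y)}\ \le\ \sum_{y\in Y_n}I_n(y)\log I_n(y)-\frac1n\sum_{i=1}^n\log P_{\lambda_0}(y_i).$$

Almost surely, the first sum on the right has upper limit at most $-H_0$, by Fatou's lemma, and $-\frac1n\sum\log P_{\lambda_0}(y_i)\to H_0$. So the left side tends to $0$. By Pinsker's inequality, $P_n(y)\to P_{\lambda_0}(y)$ for every $y$.

Almost surely, the finitely many sentences in $\mathbf V$ eventually all lie in $Y_n$. Hence there are positive numbers $Z_n$ with

$$\frac{\mathbf V(e^{\hat\lambda_n})}{Z_n}\to\frac{\mathbf V(e^{\lambda_0})}{Z(\lambda_0)}.$$

The function $C_\tau/D_\tau$ is homogeneous of degree zero and continuous at the limit. The result follows from (11) and (2). □

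**Remark.** The two examples in Proposition 3 use only the rules $A_j\to A_jA_j$, $A_j\to A_{j+1}A_{j+1}$, $A_j\to1$ and $A_j\to2$. So Proposition 3, Corollary 1 and Proposition 5 also hold, with the same proofs, for any grammar in Chomsky normal form that contains these $4k-1$ rules and allows every category as a root. The parameters are then the weights of that grammar, and $y$ ranges over its language.

## Bibliography

[1] S. P. Abney. Stochastic Attribute-Value Grammars. *Computational Linguistics* 23, 597–618. 1997.

[2] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of Parameters in Latent Structure Models with Many Observed Variables. *Annals of Statistics* 37, 3099–3132. 2009.

[3] R. Bailly, X. Carreras, F. M. Luque, and A. Quattoni. Unsupervised Spectral Learning of WCFG as Low-rank Matrix Completion. *Proceedings of EMNLP*. 2013.

[4] Z. Chi. Probabilistic Feature Based Grammars. Chapter 6 of *Probability Models for Complex Systems*. PhD thesis, Brown University. 1998.

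[5] Z. Chi. Statistical Properties of Probabilistic Context-Free Grammars. *Computational Linguistics* 25, 131–160. 1999.

[6] N. Chomsky and M. P. Schützenberger. The Algebraic Theory of Context-Free Languages. In *Computer Programming and Formal Systems*, 118–161. North-Holland. 1963.

[7] A. Clark and N. Fijalkow. Consistent Unsupervised Estimators for Anchored PCFGs. *Transactions of the Association for Computational Linguistics* 8, 409–422. 2020.

[8] S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. Spectral Learning of Latent-Variable PCFGs: Algorithms and Sample Complexity. *Journal of Machine Learning Research* 15, 2399–2449. 2014.

[9] W. Fulton. *Intersection Theory*. Second edition. Springer. 1998.

[10] D. Hsu, S. M. Kakade, and P. Liang. Identifiability and Unmixing of Latent Parse Trees. *Advances in Neural Information Processing Systems* 25. 2012.

[11] K. E. Mark. *Markov Random Field Models for Natural Languages*. PhD thesis, Washington University. 1997.

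[12] J. T. Parley, F. Cagnetta, and M. Wyart. Deep Networks Learn to Parse Uniform-Depth Context-Free Languages from Local Statistics. arXiv:2602.06065. 2026.

[13] J. F. Ritt. *Differential Algebra*. American Mathematical Society. 1950.
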